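\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Dto}{\overset{\mathcal D}{\rightarrow}}
\newcommand{\Pto}{\overset{\mathcal P}{\rightarrow}}

\begin{document}

\title{Fast Online Changepoint Detection with Many Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ghezzi, Rossi and Trapani derived the null distribution of the heavily weighted
CUSUM of regression residuals when the number of regressors is $d=O(m^{1/4})$,
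where $m$ is the size of the training sample. We determine how large $d$ can be.
Under their assumptions the limit holds for $d=o(m^{1/2})$. If the assumptions
apply to all linear combinations of the regressors, it holds up to an explicit
threshold, which is almost linear in $m$ for the heaviest weights and light
trimming. With strictly exogenous regressors it then holds for all $d=o(m)$. Each
of the three ranges is sharp. We also obtain the limit beyond the last two
thresholds, up to $d$ equal to a small multiple of $m$, and we show that a
split-sample statistic keeps the original critical values even when $d$ is much
larger than $m$. The data may be nonlinear time series with four moments and
polynomially decaying dependence, and no sparsity is assumed.
\end{abstract}

\maketitle

\section{Introduction}

This paper is concerned with the online monitoring of the regression
\begin{equation}\label{model}
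y_t=\x_t'\beta_t+\epsilon_t
\end{equation}
when the number $d$ of regressors is large relative to the length $m$ of the
training sample. The coefficients equal $\beta_0$ for $1\le t\le m$, and they are
estimated once, by least squares (LS). Each later observation yields a residual,
and an alarm is raised when the cumulated residuals cross a boundary.

The framework is due to Chu, Stinchcombe and White \cite{CSW}. Horv\'ath et al.\
\cite{HHKS} introduced boundaries with a weight exponent $\eta<1/2$. Ghezzi, Rossi
and Trapani \cite{GRT}, following the offline tests of Horv\'ath, Miller and Rice
\cite{HMR}, take $\eta>1/2$ and start monitoring after a trimming period $a_m$.
These \emph{R\'enyi statistics} react very quickly to early breaks. The main
theorem of \cite{GRT} (Theorem 1 there; we refer to the arXiv version throughout)
gives their null limit for weakly dependent data, provided that $d=O(m^{1/4})$.
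Subsequent work has treated volatility models \cite{HTW} and detectors with shorter
delays \cite{KD}. We know of no result for the statistic of \cite{GRT} with more
regressors.

Growing dimension has been studied in neighbouring problems. Gupta and Seo
\cite{GS} develop offline tests with $d^3/m\to0$, and Steland \cite{St} monitors
projected second moments of high-dimensional series. Biases of order $d/m$ appear
in two-step estimation \cite{CJM} and, as Mikusheva and S{\o}lvsten \cite{MS} show,
in time series regressions where the errors feed back into future regressors.
Bastian, Kutta and Langer \cite{BKL} avoid estimation bias in nonparametric
monitoring by comparing held-out residuals; they use a consistent estimator, a
fixed number of covariates and geometrically decaying dependence.

\medskip
\textit{The null hypothesis and the contributions of this paper}
\medskip

We study monitoring over a horizon $T_m\le\infty$ under
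\begin{equation}\label{null}
H_0:\ \beta_t=\beta_0\quad\text{for all }1\le t\le m+T_m .
\end{equation}
Our first contribution is to find the range of $d$ over which the limit of
\cite{GRT} holds, with no change to the statistic. For horizons at least
proportional to $m$, the answer is as follows.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\hline
Conditions on the regressors & Sharp range\\
\hline
Those of \cite{GRT} & $d=o(m^{1/2})$\\
The same, for all linear combinations & $d=o(m^{\eta}a_m^{1/2-\eta})$ if $\eta\le1$\\
 & $d=o(m\,a_m^{-1/2})$ if $\eta\ge1$\\
In addition, strict exogeneity & $d=o(m)$\\
\hline
\end{tabular}
\end{center}

\noindent Here ``sharp'' means that for every sequence $d<m$ outside the range,
the limit fails for some model satisfying the conditions. Our second contribution
is a general limit theorem, valid when $d$ is at most a small multiple of $m$. It
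shows that estimation error acts on the statistic only through a scale factor and a
drift. Thirdly, we give a split-sample statistic which removes both effects. It
allows any estimator of $\beta_0$ and, at the dependence rate assumed in \cite{GRT},
any $d=O(m^3)$.

The main obstacle is that a R\'enyi statistic is driven by the observations
immediately after the training sample, and these depend on the LS estimator. The
Cauchy--Schwarz inequality controls the resulting error only when $d=o(m^{1/2})$. We
remove blocks of dyadic lengths from the end of the training sample and bound the
changes in the estimator at all scales simultaneously (Lemma \ref{stab}). Deleting
recent observations is a familiar device in the theory of prediction
\cite{IW,MR,JBPX}. What we add is a bound for unpenalised LS with $d$ of order $m$,
which needs only four moments and polynomial decay of dependence.

Section \ref{assumptions} contains the assumptions. The statistic of \cite{GRT} is
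analysed in Section \ref{main} and its split-sample version in Section \ref{split}.
Section \ref{conclusions} discusses what remains open. Lemmas and proofs are in the
appendices.

NOTATION. The letter $c$ stands for positive constants which do not depend on $m$
or $d$. We write $\|\cdot\|$ for the Euclidean and operator norms, $s_{\min}$ for
the smallest singular value, $\e_1=(1,0,\dots,0)'$, and
$|X|_q=(E\|X\|^q)^{1/q}$. The long-run variance of a stationary sequence $e_t$ is
$\lim_n n^{-1}\Var(\sum_{t\le n}e_t)$. A standard Wiener process is denoted by $W$.
Limits are taken as $m\to\infty$ unless stated otherwise.

\section{Model and assumptions}\label{assumptions}

The first coordinate of $\x_t\in\mathbb R^d$ equals one. The dimension $d$ and the
law of the data may depend on $m$. For each $m$, we assume that
$(\x_t,\epsilon_t)=h(\xi_t,\xi_{t-1},\dots)$ for a measurable $h$ and i.i.d.\
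innovations $\xi_t$. We use the same notion of weak dependence as \cite{GRT}; see
also \cite{Wu,BHS}.

\begin{definition}
A scalar sequence $e_t=f(\xi_t,\xi_{t-1},\dots)$ is $L_q$-decomposable with
constants $(c_0,a)$ if $|e_t|_q\le c_0$ and
$|e_t-\widetilde e_{t,\ell}|_q\le c_0\ell^{-a}$ for all $\ell\ge1$. Here
$\widetilde e_{t,\ell}$ is obtained by replacing the $\xi_s$, $s\le t-\ell$, with
independent copies.
\end{definition}

Fix $c_0\ge1$ and $a>1$, and let $\mu=E\x_t$ and $\bC=E\x_t\x_t'$.

\begin{assumption}\label{A1}
The sequences $\epsilon_t$ and $x_{j,t}$, $1\le j\le d$, are $L_4$-decomposable
with constants $(c_0,a)$.
\end{assumption}

\begin{assumption}\label{A2}
(i) $E\x_t\epsilon_t=0$; (ii) $s_{\min}(\bC)\ge1/c_0$; (iii) the long-run variance
$\sigma^2$ of $\epsilon_t$ is at least $1/c_0$.
\end{assumption}

These are the conditions of \cite{GRT}, with the uniformity in $j$ and $m$ and the
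positivity of $\sigma$ made explicit, and with $a>1$ in place of $a>2$. They
constrain one regressor at a time. To go beyond $m^{1/2}$ we shall need to
constrain every direction.

\begin{assumption}\label{A3}
For all $\vv$ with $\vv'\bC\vv=1$, the sequence $\vv'\x_t$ is $L_4$-decomposable
with constants $(c_0,a)$.
\end{assumption}

For example, let $\x_t=\mu+\sum_{j\ge0}\mathbf A_j\xi_{t-j}$, where $\xi_t$ has
independent centred coordinates with bounded fourth moments, and
$\sum_{j\ge\ell}\|\mathbf A_j\|^2\le c(1+\ell)^{-2a}$. The $L_4$-norm of a linear
combination of such coordinates is at most a constant times the Euclidean norm of
its coefficients. Thus Assumption \ref{A3} follows from Assumption \ref{A2}(ii),
after enlarging $c_0$. This covers uniformly stable vector autoregressions.

\section{Sequential detection with many regressors}\label{main}

Let $\widehat\beta_m$ be the LS estimator from the training sample (of minimal
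norm, if it is not unique), and let $\widehat\epsilon_t=y_t-\x_t'\widehat\beta_m$.
For a fixed $\eta>1/2$, the detector and the boundary are
\[
Q(m;k)=\sum_{t=m+1}^{m+k}\widehat\epsilon_t,\qquad
g_\eta(m;k)=\sigma m^{1/2}\Big(1+\frac km\Big)\Big(\frac k{m+k}\Big)^{\eta}.
\]

\begin{assumption}\label{A4}
The integers $a_m$ satisfy $a_m\to\infty$ and $a_m/\min\{m,T_m\}\to0$.
\end{assumption}

With $r_m=a_m/(m+a_m)$, the R\'enyi statistic is
\[
R_m=r_m^{\eta-1/2}\sup_{a_m\le k\le T_m}\frac{|Q(m;k)|}{g_\eta(m;k)} .
\]
An alarm is raised at the first $k\ge a_m$ at which the normed ratio exceeds a
critical value. Theorem 1 of \cite{GRT} states that, under $H_0$ and for
$d=O(m^{1/4})$,
\begin{equation}\label{limit}
R_m\Dto M_\eta:=\sup_{u\ge1}\frac{|W(u)|}{u^\eta}.
\end{equation}

\subsection{Asymptotics under the null}

A constant bias in the residuals is magnified in $\sigma R_m$ by the factor
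\begin{equation}\label{Lambda}
\Lambda_m=(mr_m)^{1/2}\Big(\frac{T_m}{r_m(m+T_m)}\Big)^{(1-\eta)_+}
\asymp a_m^{1/2}\Big(\frac{\min\{m,T_m\}}{a_m}\Big)^{(1-\eta)_+},
\end{equation}
where $T_m/(m+T_m)=1$ if $T_m=\infty$. Note that $\Lambda_m\to\infty$ and, since
$\eta>1/2$, that $\Lambda_m=o(m^{1/2})$. For non-random $\bb$, let $\sigma^2(\bb)$
be the long-run variance of $\epsilon_t-\x_t'(\bb-\beta_0)$. The \emph{scale} and
the \emph{drift} caused by estimation are
\[
\kappa_m=\frac{\sigma(\widehat\beta_m)}{\sigma},\qquad
\lambda_m=\frac{\Lambda_m}{\sigma}\,\mu'(\widehat\beta_m-\beta_0).
\]
Finally, let
\[
\Phi_\eta(\kappa,\lambda)=
\begin{cases}
\max\{\kappa M_\eta,|\lambda|\}, & 1/2<\eta<1,\\[2pt]
\sup_{u\ge1}u^{-\eta}|\kappa W(u)-\lambda u|, & \eta\ge1 .
\end{cases}
\]

\begin{theorem}\label{T1}
There is $\gamma_0>0$, depending only on $c_0$ and $a$, with the following
property. Under $H_0$ and Assumptions \ref{A1}--\ref{A4}, if $d\le\gamma_0m$, then
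\begin{equation}\label{orders}
\kappa_m=1+O_P\big((d/m)^{1/2}\big),\qquad
\lambda_m=O_P(\Lambda_md/m)+o_P(1),\qquad
R_m=|\lambda_m|+O_P(1).
\end{equation}
Along any subsequence on which $(\kappa_m,\lambda_m)\Dto(\kappa,\lambda)$, we have
\[
R_m\Dto\Phi_\eta(\kappa,\lambda),
\]
with $W$ independent of $(\kappa,\lambda)$. If $d=o(m)$, then \eqref{limit} holds
if and only if $\lambda_m\Pto0$.
\end{theorem}

The trimming sequence may diverge arbitrarily slowly, even when $d$ is proportional
to $m$. The assumptions do not permit all ratios $d/m<1$: if the non-constant
regressors vanish together at half of the dates, the design matrix has rank at most
about $m/2$.

We can now state the extension of the main theorem of \cite{GRT}. Let $\bX$ be the
$m\times d$ design matrix and $\boldsymbol\epsilon=(\epsilon_1,\dots,\epsilon_m)'$.
We call the regressors \emph{strictly exogenous} if, almost surely,
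\begin{equation}\label{strict}
E(\boldsymbol\epsilon\mid\bX)=0\quad\text{and}\quad
\|E(\boldsymbol\epsilon\boldsymbol\epsilon'\mid\bX)\|\le c .
\end{equation}
Under Assumptions \ref{A1} and \ref{A2}, this holds when the errors and the
regressors are independent sequences. As in \cite{GRT}, the estimator of $\sigma^2$
is
\begin{equation}\label{bartlett}
\widehat\sigma_m^2=\frac1m\sum_{s,t=1}^m\Big(1-\frac{|s-t|}{H+1}\Big)_+
\widehat\epsilon_s\widehat\epsilon_t .
\end{equation}

\begin{theorem}\label{T2}
Let $H_0$ and Assumptions \ref{A1}, \ref{A2} and \ref{A4} hold. Then \eqref{limit}
holds in each of the following cases:
\begin{enumerate}
\item[(i)] $d=o(m^{1/2})$;
\item[(ii)] Assumption \ref{A3} holds and $d=o(m/\Lambda_m)$;
\item[(iii)] Assumption \ref{A3} and \eqref{strict} hold and $d=o(m)$.
\end{enumerate}
In each case $\sigma$ may be replaced by $\widehat\sigma_m$ if $H\to\infty$ and
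$Hd/m\to0$.
\end{theorem}

Part (i) contains Theorem 1 of \cite{GRT}. Part (ii) shows that raising $\eta$
towards one, or shortening the horizon, makes room for more regressors. With
$\eta\ge1$ and the choice $a_m\sim\ln\ln m$ recommended in \cite{GRT}, it allows
$d=o(m/\sqrt{\ln\ln m})$. A valid bandwidth exists throughout all three ranges,
whereas the bound in Lemma 1 of \cite{GRT} requires $Hd=o(m^{1/2})$.

Early breaks are still detected at once in cases (ii) and (iii). Suppose that
$\beta_t=\beta_0+\Delta_m$ for $t>m+k^*$, where $k^*\le a_m/2$, and that the break
leaves $(\x_t,\epsilon_t)$ unchanged. By Lemma \ref{maximal}, $Q(m;a_m)$ is shifted
by $(a_m-k^*)\mu'\Delta_m+O_P((a_m\Var(\x_t'\Delta_m))^{1/2})$. Hence the alarm is
raised at $k=a_m$ with probability tending to one whenever
$a_m(\mu'\Delta_m)^2/(1+\Var(\x_t'\Delta_m))\to\infty$.

\subsection{Sharpness of the restrictions on the dimension}

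\begin{theorem}\label{T3}
Let $d=d_m<m$, and let $a_m,T_m$ satisfy Assumption \ref{A4}. In each case below
there is a model with the stated properties which satisfies $H_0$ and Assumptions
\ref{A1} and \ref{A2}, for some $c_0$ and every $a$.
\begin{enumerate}
\item[(i)] If $d\ne o(m^{1/2})$ and $\liminf T_m/m>0$: the data are i.i.d.,
\eqref{strict} holds, and $R_m$ is not bounded in probability.
\item[(ii)] If $d\ne o(m/\Lambda_m)$: Assumption \ref{A3} holds, the errors are
i.i.d., each $\epsilon_t$ is independent of $\{\x_s,s\le t\}$, and \eqref{limit}
fails. If $\Lambda_md/m\to\zeta\in(0,\infty)$, then in this model
$R_m\Dto\Phi_\eta(1,-\zeta/2)$.
\item[(iii)] If $d\ne o(m)$: Assumption \ref{A3} and \eqref{strict} hold, and
$R_m\Dto(1-\gamma)^{-1/2}M_\eta$ along any subsequence on which
$d/m\to\gamma\in(0,1]$. For $\gamma=1$ this means $R_m\Pto\infty$.
\end{enumerate}
\end{theorem}

By part (i), Assumption \ref{A3} cannot be dropped from Theorem \ref{T2}(ii) or
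(iii). Part (ii) shows that the failure can be abrupt. For $\eta<1$ the limit is
$\max\{M_\eta,\zeta/2\}$, so the asymptotic probability of a false alarm equals the
nominal level while $\zeta/2$ is below the critical value, and equals one once
$\zeta/2$ is above it.

\section{Split-sample monitoring}\label{split}

Theorem \ref{T3} shows that larger models require a different statistic. We use
sample splitting, in the spirit of \cite{GWS} and \cite{BKL}. Let
$n=\lfloor m/3\rfloor$, let $\widetilde\beta$ be any measurable function of the
first $n$ observations, and put $\widetilde\epsilon_t=y_t-\x_t'\widetilde\beta$.
Let $\overline e$ be the average of $\widetilde\epsilon_t$ over $m-n<t\le m$, and
let $\widetilde\sigma^2$ be the estimator \eqref{bartlett} computed from the $n$
values $\widetilde\epsilon_t-\overline e$ in this block. Define
\[
\widetilde R_m=r_m^{\eta-1/2}\sup_{a_m\le k\le T_m}
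\frac{\big|\sum_{t=m+1}^{m+k}(\widetilde\epsilon_t-\overline e)\big|}
{\widetilde\sigma\,m^{1/2}(1+k/m)(k/(m+k))^\eta}.
\]

\begin{theorem}\label{T4}
Let $H_0$ and Assumptions \ref{A1}--\ref{A4} hold, and suppose that
\begin{equation}\label{nondeg}
\sigma^2(\bb)\ge c\,\{1+\Var(\x_t'(\bb-\beta_0))\}\quad\text{for all }\bb .
\end{equation}
If $d=O(m^{2a-1})$, $H\to\infty$ and $H/m\to0$, then $\widetilde R_m\Dto M_\eta$.
\end{theorem}

Condition \eqref{nondeg} excludes linear combinations with a vanishing long-run
variance. The estimator need not be consistent, so ridge regression or the Lasso may
be used with any penalty. A poor estimator widens the boundary through
$\widetilde\sigma$, but it does not affect the asymptotic size.

\section{Conclusions and discussion}\label{conclusions}

The critical values of R\'enyi statistics remain valid far beyond $d=O(m^{1/4})$.
They eventually fail for one of three reasons: some direction of the regressors is
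almost absent from the training sample, the fitted mean has a bias of order $d/m$,
or estimation error inflates the variance of the residuals. These give the three
thresholds in Theorem \ref{T2}.

Some questions are left open. Our proof gives no useful numerical value for
$\gamma_0$. We have shown the first threshold to be sharp only for horizons at least
proportional to $m$, and we do not claim that the range in Theorem \ref{T4} is
sharp. We have also not treated non-stationary initial conditions or the veto-based
statistics of \cite{GRT}.

\appendix

\section{Preliminary lemmas}

Throughout, $H_0$ and Assumptions \ref{A1}, \ref{A2} and \ref{A4} are in force. For
a sequence $X_t=f(\xi_t,\xi_{t-1},\dots)$ with values in a Euclidean space, put
\[
X_t^{(\ell)}=E(X_t\mid\xi_{t-\ell+1},\dots,\xi_t),\qquad
[X]=|X_0|_2+\sup_{\ell\ge1}\ell^a|X_0-X_0^{(\ell)}|_2 .
\]
Jensen's inequality and the triangle inequality give
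\begin{equation}\label{jensen}
|X_t^{(\ell')}-X_t^{(\ell)}|_2\le|X_t-X_t^{(\ell)}|_2
\le|X_t-\widetilde X_{t,\ell}|_2\le2|X_t-X_t^{(\ell)}|_2,\qquad \ell'\ge\ell .
\end{equation}

We normalise the regressors by multiplying them by the inverse of the lower
triangular Cholesky factor of $\bC$, and we transform the coefficients accordingly.
This matrix has bounded norm and preserves the first coordinate. The LS residuals,
$\kappa_m$ and $\lambda_m$ are unchanged whenever $\bX$ has full column rank.
Products of two $L_4$-decomposable sequences are $L_2$-decomposable. We may therefore
work with
\begin{equation}\label{normal}
\bC=\bI,\qquad \mu=\e_1,\qquad [\x]+[\x\epsilon]\le cd^{1/2},\qquad [\x\x']\le cd,
\end{equation}
where the last bound uses the Frobenius norm. Assumption \ref{A3} now applies to all
unit vectors. We write
\[
\z_t=\x_t-\e_1,\qquad \bG_n=\sum_{t=1}^n\x_t\x_t',\qquad
\theta_m=\widehat\beta_m-\beta_0,\qquad b_m=\e_1'\theta_m .
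\]

For $k\ge a_m$, let $u_k=k/(r_m(m+k))\ge1$, and define
\[
\omega_k=(mr_m)^{-1/2}(1+k/m)^{-1}u_k^{-\eta},\qquad
N_m(f)=\sup_{a_m\le k\le T_m}\omega_k\Big\|\sum_{t=m+1}^{m+k}f_t\Big\| .
\]
Then $N_m$ is a seminorm on sequences, and
\begin{equation}\label{decomp}
\sigma R_m=N_m(\epsilon-\theta_m'\z-b_m).
\end{equation}
Fix $\rho\in(1/2,\min\{\eta,1\})$. Since $k=mr_m(1+k/m)u_k$ and $mr_m\le a_m$,
\begin{equation}\label{weights}
\omega_k\le a_m^{\rho-1/2}k^{-\rho}\le k^{-1/2},\qquad
k\omega_k=(mr_m)^{1/2}u_k^{1-\eta},\qquad N_m(1)=\Lambda_m .
\end{equation}
For a sample $f_1,\dots,f_n$, the Bartlett estimator is the square of the seminorm
$V_n$ given by
\begin{equation}\label{V}
V_n(f)^2=\frac1{n(H+1)}\sum_{s=1-H}^n\Big(\sum_{t\in[s,s+H]\cap[1,n]}f_t\Big)^2
\le\frac{H+1}n\sum_{t=1}^nf_t^2 .
\end{equation}

The first two lemmas are of a classical kind; compare McLeish \cite{Mc}. We prove
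them because we need constants that are uniform over dimensions and distributions.

\begin{lemma}\label{maximal}
Let $EX_t=0$, let $L$ be a power of two, and let $K\ge1$. Then
\begin{align}
\Big|\max_{k\le n}\Big\|\sum_{t=1}^kX_t\Big\|\Big|_2&\le c[X]n^{1/2},\label{m1}\\
\Big|\max_{k\le n}\Big\|\sum_{t=1}^k(X_t-X_t^{(L)})\Big\|\Big|_2
&\le c[X]L^{1/2-a}n^{1/2},\label{m2}\\
E\sup_{k\ge Ka_m}\omega_k\Big\|\sum_{t=m+1}^{m+k}X_t\Big\|
&\le c[X]K^{1/2-\rho}.\label{m3}
\end{align}
\end{lemma}

\begin{proof}
Let $Y_t$ be a centred function of $\xi_{t-\ell+1},\dots,\xi_t$. Its terms are
i.i.d.\ within each residue class modulo $\ell$. Applying Doob's inequality to each
class and adding the bounds, we see that its maximal partial sum up to $n$ has
$L_2$-norm at most $2(\ell n)^{1/2}|Y_0|_2$. Apply this to $X_t^{(1)}$ and to the
differences $X_t^{(2^{j+1})}-X_t^{(2^j)}$, whose norms are at most $[X]2^{-ja}$.
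Summation over $j$ gives \eqref{m1} and \eqref{m2}. For \eqref{m3}, use \eqref{m1}
and \eqref{weights} on each range $2^jKa_m\le k<2^{j+1}Ka_m$, and sum over $j\ge0$.
\end{proof}

\begin{lemma}\label{scalar}
For each $m$, let $e_t$ be centred and $L_4$-decomposable with constants $(c,a)$,
with long-run variance $\varsigma_m^2$.
\begin{enumerate}
\item[(i)] If $\varsigma_m\to\kappa$, and $\nu_m$ are constants with
$\Lambda_m\nu_m\to\lambda\in\mathbb R$, then
$N_m(e-\nu_m)\Dto\Phi_\eta(\kappa,\lambda)$.
\item[(ii)] If $H\to\infty$ and $H/n\to0$, then $V_n(e)-\varsigma_m\Pto0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|Ee_0e_j|=|Ee_0(e_j-e_j^{(j)})|\le cj^{-a}$. Hence $\varsigma_m$ is bounded,
and $h^{-1}\Var(\sum_{t\le h}e_t)-\varsigma_m^2\to0$ as $h\to\infty$, uniformly in
$m$.

(i) Fix an integer $K$. We first show that
\begin{equation}\label{fclt}
a_m^{-1/2}\sum_{t=m+1}^{m+\lfloor a_mu\rfloor}e_t\Dto\kappa W(u)
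\quad\text{in }D[0,K].
\end{equation}
Let $h=\lceil\ln a_m\rceil$, and let $L\to\infty$ be a power of two with $L=o(h)$. By
\eqref{m2} we may replace $e_t$ with $e_t^{(L)}$. Divide time into alternating blocks
of lengths $h$ and $L$. The sums over the short blocks are i.i.d.\ with variance
$O(L)$, so their maximal partial sum is $O_P((a_mL/h)^{1/2})$. Incomplete blocks
contribute $O_P(ha_m^{1/4})$ uniformly, by the fourth moment bound. The sums over the
long blocks are i.i.d., with variance $h(\kappa^2+o(1))$ and fourth moment $O(h^4)$.
If $\kappa>0$, they satisfy Lyapunov's condition because $h^3/a_m\to0$, and
\eqref{fclt} follows from the invariance principle for row-wise independent arrays
satisfying Lindeberg's condition \cite{Pr}. If $\kappa=0$, it follows from Doob's
inequality.

Uniformly over $a_m\le k\le Ka_m$, we have
$\omega_k=a_m^{-1/2}(k/a_m)^{-\eta}(1+o(1))$. Also $a_m^{1/2}\nu_m\to\lambda'$, where
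$\lambda'=\lambda$ if $\eta\ge1$ and $\lambda'=0$ otherwise. Over $Ka_m<k\le T_m$, the
supremum of $k\omega_k|\nu_m|$ tends to $|\lambda|K^{-(\eta-1)_+}$, by
\eqref{weights}. Therefore, by \eqref{m3}, $N_m(e-\nu_m)$ is within $cK^{1/2-\rho}$ in
$L_1$ of a variable which converges in distribution to
\[
\max\Big\{\sup_{1\le u\le K}u^{-\eta}|\kappa W(u)-\lambda'u|,\
|\lambda|K^{-(\eta-1)_+}\Big\}.
\]
As $K\to\infty$, this tends almost surely to $\Phi_\eta(\kappa,\lambda)$; for
$\eta=1$ we use $W(u)/u\to0$. This proves (i).

(ii) The covariance bound gives $EV_n(e)^2=\varsigma_m^2+o(1)$, and \eqref{m2} gives
$|V_n(e)-V_n(e^{(L)})|_2\le cL^{1/2-a}$. Fix $L$. Splitting into residue classes
shows that the window sums of $e^{(L)}$ in \eqref{V} have fourth moments $O(H^2)$. Two
of them are independent if their starting points are at least $H+L$ apart. Thus
$\Var(V_n(e^{(L)})^2)=O(H/n)\to0$. Now let $L\to\infty$.
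\end{proof}

The next lemma adapts the small-ball method of Koltchinskii and Mendelson \cite{KM}
to our dependence conditions. Put $p_0=c_0^{-4}/4$ and
\[
\mathcal A=\{s_{\min}(\bG_{\lceil m/2\rceil})\ge p_0^2m/32\}.
\]

\begin{lemma}\label{gram}
Suppose either that $d=o(m^{1/2})$, or that Assumption \ref{A3} holds and
$d\le\gamma_0m$ with $\gamma_0=\gamma_0(c_0,a)$ small enough. Then
$P(\mathcal A)\to1$, and
\begin{equation}\label{rates}
\|\theta_m\|=O_P\big((d/m)^{1/2}\big),\qquad \|\bX\theta_m\|^2=O_P(d),\qquad
b_m=O_P(m^{-1/2}+d/m).
\end{equation}
\end{lemma}

\begin{proof}
Let $n=\lceil m/2\rceil$. In the first case,
$\|n^{-1}\bG_n-\bI\|=O_P(dn^{-1/2})=o_P(1)$ by \eqref{normal} and \eqref{m1}, so
$P(\mathcal A)\to1$.

In the second case we may assume $d\le n$. Let $\varphi(u)=\min\{|u|,1\}$ and
\[
F=\inf_{\|\vv\|=1}\frac1n\sum_{t=1}^n\varphi(\vv'\x_t),
\]
so that $s_{\min}(\bG_n)\ge nF^2$. Define $F_L$ in the same way from $\x_t^{(L)}$. The
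Paley--Zygmund inequality gives $P(|\vv'\x_t|\ge1/2)\ge9/(16c_0^4)$, and so
$E\varphi(\vv'\x_t)\ge p_0$, for every unit $\vv$.

For i.i.d.\ vectors $Y_1,\dots,Y_N$, symmetrisation and the contraction principle
\cite[Lemma 6.3 and Theorem 4.12]{LT} give
$E\sup_{\|\vv\|=1}|\sum_t(\varphi(\vv'Y_t)-E\varphi(\vv'Y_t))|\le4N^{1/2}|Y_1|_2$.
If instead $Y_t$ is a function of $\xi_{t-\ell+1},\dots,\xi_t$, splitting into residue
classes yields
\begin{equation}\label{emp}
E\sup_{\|\vv\|=1}\Big|\frac1n\sum_{t=1}^n
\big(\varphi(\vv'Y_t)-E\varphi(\vv'Y_t)\big)\Big|\le4(\ell/n)^{1/2}|Y_0|_2 .
\end{equation}
Take $Y_t=\x_t^{(2^{j+1})}-\x_t^{(2^j)}$. Then $|Y_t|_2\le cd^{1/2}2^{-ja}$, and
$E\varphi(\vv'Y_t)\le c2^{-ja}$ by Assumption \ref{A3}. Since
$|\varphi(u)-\varphi(u')|\le\varphi(u-u')$, for $L$ a power of two we get
\begin{equation}\label{FL}
E|F-F_L|\le c\sum_{2^j\ge L}2^{-ja}\big(1+(2^jd/n)^{1/2}\big)\le cL^{1/2-a}.
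\end{equation}
Using \eqref{emp} for $\x_t^{(L)}$ as well, we find
$EF\ge p_0-cL^{1/2-a}-4(Ld/n)^{1/2}$. Choose first $L$ and then $\gamma_0$ so that
$EF\ge p_0/2$.

Now let $L$ be any fixed power of two. The variable $F_L$ is a function of $n+L-1$
independent innovations, and changing one of them alters it by at most $L/n$. The
Efron--Stein inequality \cite[Corollary 3.2]{BLM} gives
$\Var F_L\le(n+L)L^2/n^2\to0$. Together with \eqref{FL}, this shows that
$E|F-EF|\to0$. Hence $P(F\ge p_0/4)\to1$, and so $P(\mathcal A)\to1$.

On $\mathcal A$ we have $\|\bG_m^{-1}\|\le c/m$ and
$\theta_m=\bG_m^{-1}\bX'\boldsymbol\epsilon$, while
$\|\bX'\boldsymbol\epsilon\|=O_P((dm)^{1/2})$ by \eqref{m1}. This gives the first two
bounds in \eqref{rates}. The normal equation for the intercept reads
\begin{equation}\label{intercept}
b_m=\overline\epsilon-\overline\z'\theta_m ,
\end{equation}
where the bars denote training averages. As $\overline\epsilon=O_P(m^{-1/2})$ and
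$\|\overline\z\|=O_P((d/m)^{1/2})$, the third bound follows.
\end{proof}

We turn to the main estimate. Let $J=\lfloor\log_2(m/2)\rfloor$, let $n_j=m+1-2^j$ for
$j\ge0$, and write $E_j=E(\,\cdot\mid\xi_s,\ s>n_j)$. Define
\[
\theta_{(j)}=1_{\mathcal A}\,\bG_{n_j}^{-1}\sum_{t=1}^{n_j}\x_t\epsilon_t
\quad(0\le j\le J),\qquad \theta_{(J+1)}=0,\qquad
\phi_j=\theta_{(j)}-\theta_{(j+1)},
\]
and let $\vv_j=\phi_j/\|\phi_j\|$, with $\vv_j=0$ if $\phi_j=0$. On $\mathcal A$ we
have $\theta_m=\sum_{j=0}^J\phi_j$. Since $n_J\ge\lceil m/2\rceil$, the vector $\vv_j$
is a function of $\{\xi_s,s\le n_j\}$, and so it is independent of every variable of
the form $E_jY$. We use the weights
\[
w_j=(m/2^j)^{1/4}+m^{1/2}2^{-ja/2}.
\]

\begin{lemma}\label{stab}
Let Assumption \ref{A3} hold and $d\le\gamma_0m$, with $\gamma_0=\gamma_0(c_0,a)$
small enough. Then
\[
\Psi:=\sum_{j=0}^Jw_j\|\phi_j\|=O_P\big((d/m)^{1/2}\big).
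\]
\end{lemma}

\begin{proof}
\emph{Step 1: a recursion over scales.} Let $I_j=(n_{j+1},n_j]$ for $j<J$, and
$I_J=[1,n_J]$. Each $I_j$ contains at most $4\cdot2^j$ integers. Let $\bX_j$ have rows
$\x_t'$, $t\in I_j$. Subtracting two sets of normal equations gives, on $\mathcal A$,
\[
\bG_{n_j}\phi_j=\sum_{t\in I_j}\x_t\epsilon_t-\bX_j'\bX_j\theta_{(j+1)} .
\]
As $\bG_{n_j}-\bX_j'\bX_j$ is positive semidefinite, we have
$\|\bG_{n_j}^{-1}\bX_j'\|\le\|\bG_{n_j}^{-1/2}\|\le cm^{-1/2}$ on $\mathcal A$.
Therefore
\begin{equation}\label{rec}
\|\phi_j\|\le\frac cm\Big\|\sum_{t\in I_j}\x_t\epsilon_t\Big\|
+\frac c{m^{1/2}}\sum_{i=j+1}^J\|\bX_j\vv_i\|\,\|\phi_i\| .
\end{equation}
Outside $\mathcal A$ this holds trivially.

\emph{Step 2: the coefficients.} Let $t\in I_j$ and $j<i\le J$. By independence and
Jensen's inequality, $|\vv_i'E_i\x_t|_2\le1$. If $i\ge j+2$, then $t-n_i>2^{i-1}$, and
so $|\x_t-E_i\x_t|_2\le cd^{1/2}2^{-ia}$. If $i=j+1$, we write
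\[
\x_t-E_{j+1}\x_t=(\x_t-E_{j+2}\x_t)+(E_{j+2}\x_t-E_{j+1}\x_t).
\]
The first term again has $L_2$-norm at most $cd^{1/2}2^{-ia}$. For the second, put
\[
\Gamma_j^2=\sum_{t\in I_j}\|E_{j+2}\x_t-E_{j+1}\x_t\|^2\quad(j<J),\qquad\Gamma_J=0 .
\]
By \eqref{jensen}, $E\Gamma_j^2\le cd\sum_{\ell\ge1}\ell^{-2a}\le cd$. Moreover,
$\Gamma_j$ is a function of $\{\xi_s,\ n_{j+2}<s\le n_j\}$. Hence the $\Gamma_j$ with
even $j$ are mutually independent, and so are those with odd $j$. We have shown that
\begin{equation}\label{coef}
\|\bX_j\vv_i\|\le Y_{j,i}+1\{i=j+1\}\Gamma_j,\qquad
EY_{j,i}\le c2^{j/2}(1+d^{1/2}2^{-ia}),
\end{equation}
for some variables $Y_{j,i}\ge0$.

Let $\psi_j=w_j\|\phi_j\|$ and $\Psi_j=\sum_{i=j}^J\psi_i$, with
$\psi_{J+1}=\Psi_{J+1}=0$. Since $w_j\le cw_{j+1}$, \eqref{rec} and \eqref{coef} give
\begin{equation}\label{rec2}
\psi_j\le A_j+B_j\Psi_{j+1}+D_j\psi_{j+1},
\end{equation}
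where
\[
A_j=\frac{cw_j}m\Big\|\sum_{t\in I_j}\x_t\epsilon_t\Big\|,\qquad
B_j=\frac{cw_j}{m^{1/2}}\sum_{i=j+1}^J\frac{Y_{j,i}}{w_i},\qquad
D_j=\frac{c\Gamma_j}{m^{1/2}} .
\]
Put $\delta_j=w_j(2^j/m)^{1/2}=(2^j/m)^{1/4}+2^{-j(a-1)/2}$. Summing geometric series,
and using $a>1$ and $d\le m$, we get
\[
\sum_{j=0}^J\delta_j^{1/2}\le c,\qquad
\sum_{i=0}^J\frac{1+d^{1/2}2^{-ia}}{w_i}
\le\sum_{i=0}^J\big((2^i/m)^{1/4}+2^{-ia/2}\big)\le c .
\]
Consequently, by \eqref{m1} and \eqref{coef},
\[
EA_j\le c\delta_j(d/m)^{1/2},\qquad EB_j\le c\delta_j,\qquad |D_j|_2\le c(d/m)^{1/2}.
\]
These constants depend only on $c_0$ and $a$, so we may reduce $\gamma_0$ to ensure
$|D_j|_2\le1/2$.

\emph{Step 3: solving the recursion.} Iteration of \eqref{rec2} gives
\[
\psi_j\le\sum_{i=j}^JD_j\cdots D_{i-1}\,(A_i+B_i\Psi_{i+1}),
\]
where an empty product equals one. Let $\Pi_i=\sum_{j=0}^iD_j\cdots D_{i-1}$. Summing
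over $j\ge h$, we obtain
\[
\Psi_h\le\Xi_h:=\sum_{i=0}^J\Pi_iA_i+\sum_{i=h}^J\Pi_iB_i\Psi_{i+1},
\qquad 0\le h\le J+1 .
\]
It follows that $\Xi_h\le(1+\Pi_hB_h)\Xi_{h+1}$ for $h\le J$, and hence
\begin{equation}\label{gronwall}
\Psi\le\Big(\sum_{i=0}^J\Pi_iA_i\Big)\exp\Big(\sum_{i=0}^J\Pi_iB_i\Big).
\end{equation}
Separate the even and the odd factors of $D_j\cdots D_{i-1}$ by the Cauchy--Schwarz
inequality. Independence within each group gives
$E(D_j\cdots D_{i-1})\le\prod_{l=j}^{i-1}|D_l|_2\le2^{-(i-j)}$, so $E\Pi_i\le2$.
Finally,
\[
E\Big(\sum_i\Pi_iA_i\Big)^{1/2}\le\sum_i(E\Pi_i\,EA_i)^{1/2}\le c(d/m)^{1/4},
\]
and in the same way $E(\sum_i\Pi_iB_i)^{1/2}\le c$. The lemma follows from
\eqref{gronwall} and Markov's inequality.
\end{proof}

\begin{lemma}\label{decouple}
Let $(\x_t^*,\epsilon_t^*)$ be obtained by replacing all $\xi_s$, $s\le m$, with one
sequence of independent copies. Under the conditions of Lemma \ref{stab},
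\[
N_m\big((\epsilon-\theta_m'\x)-(\epsilon^*-\theta_m'\x^*)\big)\Pto0 .
\]
\end{lemma}

\begin{proof}
Let $\overline\omega_s=\max\{s,a_m\}^{-1/2}$. By \eqref{weights},
$N_m(f)\le\sum_{s\ge1}\overline\omega_s|f_{m+s}|$ for every sequence $f$. Since $a>1$,
dominated convergence gives
\begin{equation}\label{dom}
\sum_{s\ge1}\overline\omega_ss^{-a/2}\to0 .
\end{equation}
As $|\epsilon_{m+s}-\epsilon^*_{m+s}|_2\le cs^{-a}$, we have
$EN_m(\epsilon-\epsilon^*)\to0$.

Let $t=m+s$, and write $\x_t-\x_t^*=(\x_t-E_i\x_t)+(E_i\x_t-\x_t^*)$. Here
$t-n_i\ge\max\{s,2^i\}$. The second term is independent of $\vv_i$, and by Assumption
\ref{A3} its projection on any fixed unit vector has $L_2$-norm at most $cs^{-a}$. Thus
\[
|\vv_i'(\x_t-\x_t^*)|_2\le cd^{1/2}\max\{s,2^i\}^{-a}+cs^{-a}.
\]
On $\mathcal A$ we have $|\theta_m'(\x_t-\x_t^*)|\le\Psi U_s$, where
$U_s=\sum_{i=0}^Jw_i^{-1}|\vv_i'(\x_t-\x_t^*)|$. Moreover,
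\[
EU_s\le c\sum_{i\ge0}2^{ia/2}\max\{s,2^i\}^{-a}+cs^{-a}\sum_{i=0}^J(2^i/m)^{1/4}
\le cs^{-a/2}.
\]
By \eqref{dom} and Lemma \ref{stab}, $\Psi\sum_s\overline\omega_sU_s=o_P(1)$. Since
$P(\mathcal A)\to1$, the proof is complete.
\end{proof}

\section{Proofs}

\begin{proof}[Proof of Theorem \ref{T1}]
Take $\gamma_0$ as in Lemmas \ref{gram} and \ref{stab}. The long-run standard deviation
is a seminorm, and for fixed $\theta$ that of $\theta'\z_t$ is at most $c\|\theta\|$.
Hence $|\kappa_m-1|\le c\|\theta_m\|$. Also $\lambda_m=\Lambda_mb_m/\sigma$ and
$\Lambda_m=o(m^{1/2})$. The first two statements in \eqref{orders} now follow from
\eqref{rates}.

Let $e_t(\theta)=(\epsilon_t^*-\theta'\z_t^*)/\sigma$, where $\z_t^*=\x_t^*-\e_1$. By
\eqref{decomp} and Lemma \ref{decouple},
\begin{equation}\label{star}
R_m=R_m^*(\theta_m)+o_P(1),\qquad
R_m^*(\theta):=N_m\big(e(\theta)-\e_1'\theta/\sigma\big).
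\end{equation}
The starred process has the law of the original one and is independent of $\theta_m$.
For $\|\theta\|\le K$, the sequence $e_t(\theta)$ is centred and $L_4$-decomposable,
with constants depending only on $K$, $c_0$ and $a$. Conditioning on $\theta_m$ and
using \eqref{m3} gives $N_m(e(\theta_m))=O_P(1)$. Since $N_m(1)=\Lambda_m$, this proves
that $R_m=|\lambda_m|+O_P(1)$.

Let $f$ be bounded and continuous. The function
$\overline f(\kappa,\lambda)=Ef(\Phi_\eta(\kappa,\lambda))$ of non-random arguments is
also bounded and continuous. We claim that
\[
Ef(R_m^*(\theta))-\overline f\big(\sigma(\beta_0+\theta)/\sigma,\
\Lambda_m\e_1'\theta/\sigma\big)\to0
\]
uniformly over $\|\theta\|\le K$ and $\Lambda_m|\e_1'\theta|\le K$. Otherwise there
would be a sequence of such $\theta$ along which the difference stays away from zero
and both arguments of $\overline f$ converge, contradicting Lemma \ref{scalar}(i). If
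$(\kappa_m,\lambda_m)\Dto(\kappa,\lambda)$, then $\|\theta_m\|$ and $\Lambda_mb_m$ are
tight. Conditioning on $\theta_m$ therefore gives
\[
Ef(R_m^*(\theta_m))=E\overline f(\kappa_m,\lambda_m)+o(1)\to E\overline f(\kappa,\lambda).
\]
With \eqref{star}, this is the asserted convergence.

Now let $d=o(m)$, so that $\kappa_m\Pto1$. If $\lambda_m\Pto0$, then \eqref{limit}
holds because $\Phi_\eta(1,0)=M_\eta$. Conversely, assume \eqref{limit}. By
\eqref{orders}, $\lambda_m$ is tight. For any subsequential limit $\lambda$, the
variable $\Phi_\eta(1,\lambda)$ has the law of $M_\eta$. We have
\[
E\Phi_\eta(1,\lambda)\ge E\max\{M_\eta,|\lambda|\}.
\]
For $\eta<1$ this is an equality. For $\eta\ge1$ it follows from the symmetry of $W$
and the triangle inequality, which gives
$\Phi_\eta(1,\lambda)+\Phi_\eta(1,-\lambda)\ge2\max\{M_\eta,|\lambda|\}$. The variable
$M_\eta$ is the norm of a centred Gaussian element of the separable space
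$C_0[1,\infty)$. Hence $EM_\eta<\infty$, and $P(M_\eta<x)>0$ for all $x>0$. The first
fact forces $|\lambda|\le M_\eta$ almost surely. The second, with the independence of
$\lambda$ and $M_\eta$, then forces $\lambda=0$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
In case (i), \eqref{decomp}, \eqref{m3} and \eqref{rates} give
\[
|\sigma R_m-N_m(\epsilon)|\le\|\theta_m\|N_m(\z)+\Lambda_m|b_m|
=O_P(dm^{-1/2})+O_P(\Lambda_mm^{-1/2})=o_P(1),
\]
and Lemma \ref{scalar}(i) applies to $\epsilon_t/\sigma$.

In cases (ii) and (iii) we have $d=o(m)$, so by Theorem \ref{T1} it suffices to show
that $\lambda_m\Pto0$. In case (ii) this follows from \eqref{orders}. In case (iii),
the event $\mathcal A$ is determined by $\bX$, and on it
\[
E(b_m^2\mid\bX)
=\e_1'\bG_m^{-1}\bX'E(\boldsymbol\epsilon\boldsymbol\epsilon'\mid\bX)\bX\bG_m^{-1}\e_1
\le c\,\e_1'\bG_m^{-1}\e_1\le c/m .
\]
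Hence $\lambda_m=O_P(\Lambda_mm^{-1/2})=o_P(1)$.

In all three cases, \eqref{V} and \eqref{rates} give
$|\widehat\sigma_m-V_m(\epsilon)|\le V_m(\bX\theta_m)=O_P((Hd/m)^{1/2})$. By Lemma
\ref{scalar}(ii), $\widehat\sigma_m/\sigma\Pto1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Let $p=d-1$, and let $\g_t$ be i.i.d.\ $N(0,\bI_p)$ and independent of the errors. In
this proof we identify $\z_t$ with its last $p$ coordinates, so that
$\x_t=(1,\z_t')'$. We treat the parts in reverse order.

(iii) Let $\z_t=\g_t$, and let the errors be i.i.d.\ $N(0,1)$. Let $\widehat\bb$ be the
vector of LS slopes in the training regression of $\epsilon_t$ on $(1,\g_t')'$. Then
\[
Q(m;k)=\sum_{t=m+1}^{m+k}(\epsilon_t-\widehat\bb'\g_t)
-k(\overline\epsilon-\widehat\bb'\overline\g).
\]
The vector $\widehat\bb$ is a function of the demeaned training data. It is therefore
independent of $(\overline\epsilon,\overline\g)$ and of the later observations. So $R_m$
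has the law of $(1+\|\widehat\bb\|^2)^{1/2}R_m^0$, where $R_m^0$ is an independent copy
of the statistic for $d=1$. Given the regressors, $\widehat\bb$ is
$N(0,\mathbf S^{-1})$, and $\mathbf S$ is standard Wishart with $m-1$ degrees of
freedom. Thus $\|\widehat\bb\|^2$ is distributed as a ratio $\chi^2_p/\chi^2_{m-p}$ of
independent variables; this calculation is classical, see \cite{BF}. If
$d/m\to\gamma$, then $1+\|\widehat\bb\|^2\Pto(1-\gamma)^{-1}$. Finally,
$R_m^0\Dto M_\eta$ by Theorem \ref{T2}(i).

(ii) If $d\ne o(m)$, use the model in (iii). Otherwise, pass to a subsequence on which
$\Lambda_md/m\to\zeta\in(0,\infty]$; then $p\to\infty$. Let the $\epsilon_t$ be
independent symmetric signs, and let
\[
\z_t=2^{-1/2}(\g_t+\epsilon_{t-1}\g_{t-1}).
\]
Each observation depends on two consecutive innovations $(\epsilon_t,\g_t)$, the vector
$\z_t$ is $N(0,\bI_p)$, and $\epsilon_t$ is independent of $\{\z_s,s\le t\}$. Hence
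Assumptions \ref{A1}--\ref{A3} hold, with $\sigma=1$ and $\bC=\bI$.

The $\z_t$ are i.i.d.\ along even dates, and also along odd dates. The sample second
moment matrix of $N$ independent $N(0,\bI_p)$ vectors tends to $\bI_p$ in operator
norm, in probability, when $p/N\to0$ \cite[Theorem II.13]{DS}. Since also
$\|\overline\z\|\Pto0$, we get $\|m^{-1}\bG_m-\bI\|\Pto0$. With
$\overline{\mathbf s}=m^{-1}\sum_{t=1}^m\z_t\epsilon_t$, it follows from \eqref{m1} that
$\overline\z'\theta_m=\overline\z'\overline{\mathbf s}+o_P(d/m)$.

Given the errors, the $p$ coordinates of $\z_t$ are independent centred Gaussian
sequences. Each has unit variance, covariance $\epsilon_t/2$ between dates $t$ and
$t+1$, and no covariance at longer lags. Therefore
\[
E(\overline\z'\overline{\mathbf s}\mid\epsilon)
=\frac p{m^2}\Big(\sum_{t=1}^m\epsilon_t
+\frac12\sum_{t=1}^{m-1}(1+\epsilon_t\epsilon_{t+1})\Big)
=\frac p{2m}(1+o_P(1)).
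\]
The coordinates of $\overline\z$ and $\overline{\mathbf s}$ are conditionally Gaussian
with variances at most $2/m$, so
$\Var(\overline\z'\overline{\mathbf s}\mid\epsilon)\le12p/m^2$. By \eqref{intercept},
\[
\lambda_m=-\frac{\Lambda_md}{2m}(1+o_P(1))+o_P(1)\Pto-\zeta/2 .
\]
Both assertions now follow from Theorem \ref{T1}.

(i) Pass to a subsequence on which $p^2\ge cm$; for the other $m$, use the model in
(iii). Let $\vv=p^{-1/2}(1,\dots,1)'$ and $\tau\in(0,1]$. Independently of everything
else, let $\pi_t$ be i.i.d., equal to $m^{1/2}$ with probability $1/m$ and to $\tau$
otherwise. Take i.i.d.\ $N(0,1)$ errors and
\[
\z_t=(\bI_p-\vv\vv')\g_t+\pi_t\vv\vv'\g_t .
\]
The eigenvalues of $\bC$ lie in $[1,2]$. Each coordinate of $\z_t$ has fourth moment at
most $c(1+m/p^2)$, which is bounded. Hence Assumptions \ref{A1} and \ref{A2} and
\eqref{strict} hold uniformly in $\tau$, and $\bX$ has full column rank almost surely.

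Let $\mathcal E$ be the event that the first $t\ge1$ with $\pi_t=m^{1/2}$ has the form
$t=m+k$ with $a_m<k\le T_m$. Its probability does not depend on $\tau$, and it is bounded
away from zero for large $m$. On $\mathcal E$, the regressors before this date are a
fixed invertible linear transformation of those in (iii). If $Q^0$ denotes the detector
in (iii), it follows that
\[
Q(m;k)=Q^0(m;k)-(m^{1/2}/\tau-1)(\vv'\widehat\bb)(\vv'\g_{m+k}).
\]
Neither $Q^0$ nor the last two factors depend on $\tau$, and these factors are almost
surely non-zero. So, for fixed $m$, $R_m\to\infty$ almost surely on $\mathcal E$ as
$\tau\to0$. We may therefore choose $\tau=\tau_m$ such that
$P(R_m>m)\ge P(\mathcal E)/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Let $Y_t=\z_t+\epsilon_t\e_1\in\mathbb R^d$ and
$\widetilde\theta=\widetilde\beta-\beta_0$, and put
$\mathbf u=(1,-\widetilde\theta_2,\dots,-\widetilde\theta_d)'$ and
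$\vv=\mathbf u/\|\mathbf u\|$. Then
$\widetilde\epsilon_t=-\widetilde\theta_1+\|\mathbf u\|\vv'Y_t$. The statistic
$\widetilde R_m$ is unchanged if the residuals are shifted or rescaled, so we may replace
$\widetilde\epsilon_t$ with $\vv'Y_t$.

Let $Y_t^\circ$ be obtained by replacing all $\xi_s$, $s\le n$, with one sequence of
independent copies. This process is independent of $\vv$. Put $e_t=\vv'Y_t^\circ$ and
$f_t=\vv'(Y_t-Y_t^\circ)$. For $t>m-n$ we have $t-n\ge t/2$, and hence
\[
|f_t|_2\le cd^{1/2}t^{-a}\le cm^{a-1/2}t^{-a}.
\]
By \eqref{weights}, and since $\rho<1<\rho+a$,
\[
EN_m(f)\le ca_m^{\rho-1/2}m^{a-1/2}\sum_{s\ge1}s^{-\rho}(m+s)^{-a}
\le c(a_m/m)^{\rho-1/2}\to0 .
\]
Also $\sum_{m-n<t\le m}f_t^2=O_P(1)$.

Given $\vv$, the sequence $e_t$ is centred and $L_4$-decomposable with constants
$(2c_0,a)$. Its long-run standard deviation is
$\varsigma=\sigma(\widetilde\beta)/\|\mathbf u\|$, which is bounded away from zero by
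\eqref{nondeg}. By \eqref{m1} and the bound on $f_t$, the block average $\overline e$ of
$e_t+f_t$ is $O_P(m^{-1/2})$. Using $N_m(1)=\Lambda_m=o(m^{1/2})$ and \eqref{V}, we obtain
\[
\widetilde R_m=\frac{N_m(e+f-\overline e)}{V_n(e+f-\overline e)}
=\frac{N_m(e)+o_P(1)}{V_n(e)+O_P((H/m)^{1/2})},
\]
where $V_n$ is computed over $m-n<t\le m$. For every non-random sequence of possible
values of $\vv$, Lemma \ref{scalar} gives $N_m(e)/\varsigma\Dto M_\eta$ and
$V_n(e)/\varsigma\Pto1$. These limits are therefore uniform in $\vv$. By independence
they also hold for the random $\vv$, and the theorem follows.
\end{proof}

\end{document}
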